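\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Diag}{\mathsf{Diag}}
\newcommand{\op}{\mathrm{op}}

\title{Nonconvex reweighted least squares\\ recovers sparse vectors from a cold start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iteratively reweighted least squares (IRLS) with a nonconvex $\ell_p$ penalty, $0\le p<1$, is a standard method for sparse regression, yet its recovery guarantees have remained local since the work of Daubechies, DeVore, Fornasier and G\"unt\"urk. We determine whether the restricted isometry property, which suffices for $p=1$, gives global convergence for $p<1$. It does not. There are matrices with polynomially small isometry constants on which IRLS misses a one-sparse vector under every nonincreasing smoothing schedule. Global convergence does hold if the projection onto the row space is a restricted isometry, as it is for Gaussian matrices, or if a vanishing ridge penalty is added. In dimension $N$, a geometric schedule then recovers every sparse vector, with an error bound that halves every $O(\log\log N)$ iterations.
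\end{abstract}

\section{Introduction}

A simple way to find the few relevant variables in a regression problem is to fit a model, give more freedom to the variables that received large coefficients, and fit again. When each fit is a weighted least squares problem, this procedure is called iteratively reweighted least squares (IRLS). It underlies the FOCUSS algorithm for source localization \cite{GR97} and widely used methods for compressed sensing \cite{CY08,DDFG10} and matrix completion \cite{MF12}. It has also become a model of feature learning, since recursive feature machines \cite{RBPB24} reduce to IRLS when the predictor is linear \cite{RBD25}.

The strength of the reweighting is set by an exponent $p\in[0,1]$. For $p=1$, IRLS minimizes a convex function and is well understood. Daubechies, DeVore, Fornasier and G\"unt\"urk \cite{DDFG10} proved that under the restricted isometry property (RIP) it converges to the sparse solution from the minimum-norm start. Smaller exponents are often preferred in practice, because in experiments they need fewer measurements and fewer iterations \cite{CY08,DDFG10}.

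The theory for $p<1$ is much weaker. The same paper \cite{DDFG10} proved superlinear convergence, but only after an iterate has entered a small neighborhood of the solution. The objective has many local minima, and a coefficient that becomes small by accident can stay small forever. The usual remedy is to smooth the penalty and to remove the smoothing gradually \cite{CY08}. This leaves a basic question, open since \cite{DDFG10}: is there a smoothing rule under which restricted isometry makes nonconvex IRLS converge globally?

\begin{center}
\fbox{\parbox{0.9\linewidth}{We show that no nonincreasing smoothing rule achieves this for all restricted isometries. A geometric rule does achieve it when the isometry holds for the projection onto the row space, or when the least squares steps carry a vanishing ridge penalty.}}
\end{center}

\subsection{Summary of results}

We observe $y=Ax^*$, where $A\in\R^{m\times N}$ is known and $x^*$ has at most $s$ nonzero entries. Algorithm~\ref{alg:irls} states the method. For $\tau=0$ it is classical IRLS: the point $x^{t+1}$ minimizes
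\[
\sum_{i=1}^N \frac{x_i^2}{\big((x_i^t)^2+\eps_t^2\big)^{1-p/2}}\qquad\text{subject to}\qquad Ax=y,
\]
and $x^1$ is the solution of minimum Euclidean norm. For $\tau>0$, the point $x^{t+1}$ minimizes $\|Ax-y\|^2$ plus $\tau\eps_t^{2-p}$ times the same sum. The ridge coefficient therefore vanishes together with the smoothing parameter $\eps_t$.

\begin{algorithm}[h]
\caption{$\mathtt{IRLS}(p,\tau)$}\label{alg:irls}
\begin{algorithmic}[1]
\State \textbf{Input:} exponent $p\in[0,1)$, ridge parameter $\tau\ge0$, schedule $\eps_0\ge\eps_1\ge\cdots>0$.
\State \textbf{Initialize:} $x^0=0$.
\For{$t=0,1,2,\ldots$}
\State Form the weights $w_i^t=\big(1+(x_i^t/\eps_t)^2\big)^{1-p/2}$ and set $W_t=\Diag(w^t)$.
\State Compute the dual vector $\lambda^t=A^\top(AW_tA^\top+\tau I)^{-1}y$.
\State Update $x^{t+1}=w^t\odot\lambda^t$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Obstructions to global convergence.}

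A small example shows how the iteration can be trapped. Fix $4\le n\le N$ and let $\mathbf 1_{[n]}\in\R^N$ be the indicator of the first $n$ coordinates. Let the rows of $A$ be an orthonormal basis of its orthogonal complement, and take
\begin{equation}\label{eq:example}
x^*=(n-1,\,1,\,0,\ldots,0).
\end{equation}
The restricted isometry constant of order $k$ is at most $k/n$. For $\tau=0$ the iterates have the form $x^t=x^*-(1-u_t)\mathbf 1_{[n]}$, and $u_1=0$. Thus the first step erases the second coordinate. Solving the scalar least squares problem shows that, for $0\le u_t\le 1/2$,
\[
u_{t+1}=\frac{(n-2)(1/w^t_3-1/w^t_1)}{1/w^t_1+1/w^t_2+(n-2)/w^t_3}
\qquad\text{and hence}\qquad 0\le u_{t+1}\le 8n\max(u_t,\eps_t)^{2-p}.
\]
If $\eps_1\le \bar u:=(8n)^{-1/(1-p)}$, it follows that $u_t\le\bar u$ forever. The adaptive rules of \cite{DDFG10} and \cite{KMS21} both give $\eps_1\le n/N$ here, so both fail once $N\ge n/\bar u$.

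In \eqref{eq:example} the smoothing is simply removed too fast. Our first result gives an obstruction that no schedule can repair.

\begin{theorem}[\textbf{Informal}]\label{thm:inf_neg}
For every $p\in[0,1)$ there are matrices with restricted isometry constant $N^{-c}$ of order $N^c$ on which $\mathtt{IRLS}(p,0)$ fails to recover a one-sparse vector, whatever the nonincreasing schedule.
\end{theorem}

The schedule may depend on the iterates and even on $x^*$. On the same matrices, basis pursuit and convex IRLS recover all vectors with up to a constant multiple of $N^c$ nonzero entries.

\subsubsection{Global recovery.}

Classical IRLS does not change if $A$ and $y$ are multiplied on the left by an invertible matrix. It therefore sees only the orthogonal projection onto the row space of $A$. This projection can be far from a restricted isometry even when $A$ is one, and Theorem~\ref{thm:inf_neg} exploits the difference. Our second result shows that closing this gap is enough.

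\begin{theorem}[\textbf{Informal}]\label{thm:inf_pos}
Fix $p\in[0,1)$ and use the schedule $\eps_t=2^{-t/L}\eps_0$, with $L$ of order $\log\log N$ and with $\eps_0$ computed from the data. Suppose that either
\begin{itemize}
\item $\tau=0$ and a multiple of the projection onto the row space of $A$ is a restricted isometry, or
\item $A$ itself is a restricted isometry and $\tau$ is a suitable multiple of $\|A\|_{\op}^2$,
\end{itemize}
in both cases of order $4s$ and with constant at most $c_p/\sqrt L$. Then every $s$-sparse $x^*$ satisfies
\[
\|x^{t+1}-x^*\|\le 100\sqrt s\cdot 2^{-t/L}\|x^*\|\qquad\text{for all }t\ge0 .
\]
\end{theorem}

For Gaussian matrices, the first condition holds once $m$ is of order $s\log(N/s)\log\log(N/m)$. Classical IRLS then reaches relative error $\zeta$ after $O(\log\log(N/m)\cdot\log(s/\zeta))$ least squares problems. The schedule uses neither $s$ nor the size of the smallest nonzero coefficient, and the guarantee is stable under noise. In the example \eqref{eq:example} with $n$ large, the formal statement (Theorem~\ref{thm:pos}) gives recovery with $L=2$.

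\subsection{Further related works}

\paragraph{Convex reweighting.}
The closest work is \cite{DDFG10}, which proves global convergence and a local linear rate for $p=1$. Aravkin, Burke and He \cite{ABH19} showed that its smoothing rule can fail for $p=1$ under a weaker null space condition, and repaired the rule. K\"ummerle, Mayrink Verdun and St\"oger \cite{KMS21} obtained a global linear rate for $p=1$, with an iteration bound that grows polynomially with the dimension. Global rates for convex objectives are also known in robust regression \cite{MGJK19,PKV22} and in nuclear norm minimization \cite{KMS26}. These proofs use convexity, and Theorem~\ref{thm:inf_neg} shows that the hypotheses of \cite{DDFG10,KMS21} do not suffice without it.

\paragraph{Nonconvex reweighting.}
Global minimizers of the $\ell_p$ quasi-norm recover sparse vectors under RIP \cite{CS08,FL09}, but this says nothing about the point that IRLS reaches. Local superlinear rates appear in \cite{DDFG10,PKV22} and, for low-rank matrices, in \cite{KM21}. Lai, Xu and Yin \cite{LXY13} analyze a penalized version, with error bounds that depend on the behavior of the run itself, such as the limit of the smoothing parameter. We are not aware of an earlier unconditional recovery guarantee for $\ell_p$ IRLS with a fixed $p<1$ from the minimum-norm start.

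\paragraph{Continuation and greedy selection.}
Gradual removal of smoothing goes back to graduated nonconvexity \cite{BZ87}, and Chartrand and Yin \cite{CY08} introduced it to IRLS. Keeping the active set small along a continuation path is the idea behind the analyses of proximal homotopy in \cite{XZ13,WLZ14}. Charging false selections to the true coefficients, one scale at a time, resembles Zhang's analysis of orthogonal matching pursuit \cite{Z11}. We use both ideas. The additional difficulty for IRLS is that its iterates are dense, and that a coordinate enters the model only after several consecutive steps of amplification.

\subsection{Outline}
Section~\ref{sec:notation} fixes notation and Section~\ref{sec:prelim} recalls the facts about restricted isometries that we need. Section~\ref{sec:main} states the results and Section~\ref{sec:sketch} explains the arguments. Complete proofs are in the appendix.

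\section{Notation}\label{sec:notation}

We write $[N]=\{1,\ldots,N\}$ and $q:=2-p\in(1,2]$. The Euclidean norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\op}$, and the entrywise product is $\odot$. For $T\subset[N]$, the vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere. The support of $x^*$ is $S$. Superscripts on vectors count iterations and subscripts index coordinates. Constants $c_p$ and $C_p$ depend only on $p$. We often use the elementary bounds
\begin{equation}\label{eq:weights}
\max(1,|u|)^q\le(1+u^2)^{q/2}\le\min\big\{1+u^2,\;2\max(1,|u|)^q\big\}.
\end{equation}

\section{Preliminaries on restricted isometries}\label{sec:prelim}

The restricted isometry constant $\delta_k(A)$ is the least $\delta$ such that $|\|Av\|^2-\|v\|^2|\le\delta\|v\|^2$ for all $k$-sparse $v$ \cite{CT05}. Algorithm~\ref{alg:irls} is governed by the matrices
\[
H:=AA^\top+\tau I,\qquad B:=H^{-1/2}A,\qquad G:=B^\top B .
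\]
When $\tau=0$ we assume that $A$ has full row rank, and $G$ is then the projection onto its row space. When $\tau$ is large, $G$ is close to $A^\top A/\tau$. In all cases $\|B\|_{\op}\le1$.

We need one probabilistic fact, and only for the application to Gaussian matrices. Let $P$ be the projection onto a uniformly random $m$-dimensional subspace of $\R^N$. There are absolute constants $c,C>0$ such that, for $\delta\in(0,1)$,
\begin{equation}\label{eq:haar}
m\ge C\delta^{-2}k\log(eN/k)\quad\Longrightarrow\quad
\mathbb P\Big(\delta_k\big(\sqrt{N/m}\,P\big)\le\delta\Big)\ge1-2e^{-c\delta^2m}.
\end{equation}
This is the concentration inequality for random projections \cite{DG03} combined with the covering argument of \cite{BDDW08}.

\section{Main results}\label{sec:main}

\subsection{Global recovery}

Fix $p\in[0,1)$, a number $\kappa\in(0,1]$ and an integer $L$. The number $\kappa$ is the fraction of a coefficient that the first least squares fit recovers. One should think of $\kappa=m/N$.

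\begin{assumption}[Schedule]\label{ass:schedule}
The sequence $\eps_t>0$ is nonincreasing and satisfies $\eps_{t+L}=\eps_t/2$ for all $t\ge0$, where
\[
L\ge2+\frac{\log\log_2(2/\kappa)}{\log(2-p)} .
\]
\end{assumption}

\begin{assumption}[Isometry]\label{ass:iso}
With $\delta:=10^{-6}\sqrt{(1-p)/L}$, every $4s$-sparse vector $v$ satisfies
\[
(1-\delta)\kappa\|v\|^2\le v^\top Gv\le(1+\delta)\kappa\|v\|^2 .
\]
\end{assumption}

Assumption~\ref{ass:schedule} allows both geometric decay and staircase schedules with $L$ inner iterations. We have not optimized the numerical constants. The following theorem is proved in Appendix~\ref{app:pos}.

\begin{theorem}[Global linear convergence]\label{thm:pos}
Suppose that Assumptions~\ref{ass:schedule} and~\ref{ass:iso} hold. Let $y=Ax^*+e$, where $x^*$ is $s$-sparse, and define the noise level $\sigma:=\|H^{-1/2}e\|/\sqrt\kappa$. If $\eps_0\ge\kappa\|x^*\|_\infty$, then the iterates of $\mathtt{IRLS}(p,\tau)$ satisfy
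\[
\|x^{t+1}-x^*\|\le\frac{33\sqrt s\,\eps_t}{\kappa}
\qquad\text{for every $t\ge0$ such that}\qquad
\sigma\le\frac{\delta\sqrt s\,\eps_t}{\kappa}.
\]
\end{theorem}

Without noise the bound holds for all $t$. With noise, the error at the last admissible $t$ is at most $66\sigma/\delta$. The next corollary lists three settings in which the assumptions hold. Its proof is in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:pos}
Consider any one of the following settings, with $\delta=10^{-6}\sqrt{(1-p)/L}$.
\begin{enumerate}[label=(\alph*)]
\item \emph{(Gaussian matrices.)} The entries of $A$ are independent standard Gaussians and
\[
N\ge m\ge C_p\,s\log(eN/s)\log\log(16N/m).
\]
Take $\tau=0$, $\kappa=m/N$, and the least $L$ allowed by Assumption~\ref{ass:schedule}.
\item \emph{(Tight frames.)} We have $AA^\top=(N/m)I$ and $\delta_{4s}(A)\le\delta$. Take $\tau$, $\kappa$ and $L$ as in (a).
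\item \emph{(Arbitrary restricted isometries.)} We have $\delta_{4s}(A)\le\delta/2$, where $L=\lceil C_p\log\log(16N/s)\rceil$. Take $\tau=2\|A\|_{\op}^2/\delta$ and $\kappa=1/\tau$.
\end{enumerate}
Run $\mathtt{IRLS}(p,\tau)$ on $y=Ax^*$ with $\eps_t=2^{1-t/L}\sqrt{\kappa\,y^\top H^{-1}y}$. Then
\[
\|x^{t+1}-x^*\|\le100\sqrt s\cdot2^{-t/L}\|x^*\|
\]
holds simultaneously for all nonzero $s$-sparse $x^*$ and all $t\ge0$. In setting (a), this event has probability at least $1-2(eN/s)^{-s}$.
\end{corollary}

Setting (b) includes randomly subsampled Hadamard and cosine transforms \cite{RV08}. When $N/m$ is bounded, the number of measurements in (a) has the optimal order, and the convergence factor $2^{-1/L}$ depends only on $p$ and on the bound for $N/m$.

\subsection{Failure under restricted isometry alone}

The ridge penalty in Corollary~\ref{cor:pos}(c) cannot be dropped, even if the isometry is far stronger and the schedule is chosen freely. The proof is in Appendix~\ref{app:neg}.

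\begin{theorem}[No schedule suffices]\label{thm:neg}
For every $p\in[0,1)$ there is a constant $c>0$ with the following property. For infinitely many $N$, there is a matrix $A\in\R^{m\times N}$ of full row rank such that:
\begin{enumerate}[label=(\alph*)]
\item $\delta_k(A)\le N^{-c}$ for all $k\le N^c$;
\item for $x^*=(1,0,\ldots,0)$, $y=Ax^*$ and every nonincreasing sequence $\eps_t>0$, the iterates of $\mathtt{IRLS}(p,0)$ satisfy $0\le x_1^t\le N^{-c}$ for all $t$.
\end{enumerate}
\end{theorem}

\section{Proof sketches of Theorems~\ref{thm:pos} and~\ref{thm:neg}}\label{sec:sketch}

\subsection{Decoupling and amplification}
As long as only $O(s)$ weights differ noticeably from one, Assumption~\ref{ass:iso} reduces a step of IRLS to the scalar updates
\[
x_i^{t+1}=\frac{\kappa w_i^t}{1+\kappa(w_i^t-1)}\,(x_i^*+\eta_i^t),\qquad i\in S .
\]
The interference $\eta^t$ is about $\delta$ times the part of the signal that has not yet been fitted. A coefficient is first seen at size $\kappa|x_i^*|$. When $\eps_t$ falls below this size, the logarithm of its weight begins to grow by a factor $q$ per step. After about $\log\log(1/\kappa)$ steps the weight exceeds $1/\kappa$, and the coefficient is fitted.

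\subsection{Counting false coordinates}
A false coordinate that has gained a large weight may keep it for a long time. We therefore count all coordinates that ever become active. Measured in units of $\eps_t/\kappa$, a true coefficient causes substantial interference only during the $O(L)$ steps in which $\eps_t$ is comparable to $\kappa|x_i^*|$. The squared interference over the entire run is thus $O(\delta^2Ls)$, whatever the dynamic range of $x^*$. This keeps the number of false coordinates below $s$.

\subsection{An avalanche that defeats every schedule}
The counterexample contains large groups of false coordinates, called decoys, that can jointly explain $y$. Their first estimates are much larger than that of the true coordinate, so a fast schedule selects them. A slow schedule could avoid this by activating one group at a time. To prevent it, we add a trigger group whose first estimate is larger still. Activating the trigger lifts all decoys far above $\eps_t$ at once, and they take over within a bounded number of steps. A finely tuned schedule can cancel at most one decoy per step, so a bounded number of spare decoys completes the construction.

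\section{Conclusion}
Restricted isometry of the measurement matrix does not make nonconvex IRLS globally convergent under any nonincreasing smoothing rule. Restricted isometry of the row-space projection does, and a vanishing ridge penalty extends the guarantee to all sufficiently accurate restricted isometries. Our positive result asks for an isometry constant of order $1/\sqrt L$. For Gaussian matrices this costs a factor $\log\log(N/m)$ in the number of measurements, and for slower schedules it costs more. We do not know whether this dependence on $L$ is necessary.

\newpage
\appendix

\section{Proofs of main results}

\subsection{Proof of Theorem~\ref{thm:pos}}\label{app:pos}

Call step $t$ \emph{sparse} if there is a set $T\supset S$ with $|T|\le3s$ such that $w_j^t\le1+\delta$ for all $j\notin T$. Step $0$ is sparse because $w^0=\mathbf 1$. Define
\[
\gamma_i^t:=\frac1{1+\kappa(w_i^t-1)}\in(0,1],\qquad b_t:=\|\gamma^t\odot x^*\| .
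\]
The number $b_t$ measures the part of the signal that has not yet been fitted. Since $\kappa\le1$, we have
\begin{equation}\label{eq:gain}
\gamma_i^t\le\frac1{\kappa w_i^t}\qquad\text{and}\qquad \kappa w_i^t\gamma_i^t\ge\tfrac12\min(1,\kappa w_i^t).
\end{equation}
The following proposition is proved in Appendix~\ref{app:decouple}.

\begin{proposition}[Decoupling]\label{prop:decouple}
If step $t$ is sparse, then there is a vector $\eta^t\in\R^N$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\lambda_i^t=\kappa\gamma_i^t(x_i^*+\eta_i^t)$ for $i\in S$, and $|\lambda_j^t|\le\kappa|\eta_j^t|$ for $j\notin S$;
\item $\|\eta^t_J\|\le6\delta b_t+4\sigma$ for every set $J$ with $|J|\le s$;
\item $\|x^{t+1}-x^*\|\le2.02\,b_t+10\sigma$.
\end{enumerate}
\end{proposition}

We measure all quantities in units of $\eps_t/\kappa$:
\[
a_{i,t}:=\frac{\kappa|x_i^*|}{\eps_t},\qquad
\bar b_t:=\frac{\kappa b_t}{\eps_t},\qquad
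\nu_t:=\frac{\kappa(6\delta b_t+4\sigma)}{\eps_t}.
\]
Let $\psi(a)=a^2$ for $a<16$ and $\psi(a)=256\,a^{-2(1-p)}$ for $a\ge16$, and set $\Psi_t:=\sum_{i\in S}\psi(a_{i,t})$. Along each residue class of $t$ modulo $L$, the numbers $a_{i,t}$ form a geometric sequence with ratio $2$. Summing two geometric series and using $1-4^{-(1-p)}\ge\frac34(1-p)$, we obtain
\begin{equation}\label{eq:Psi}
\Psi_t\le256s\qquad\text{and}\qquad\sum_{t\ge0}\Psi_t\le\frac{700Ls}{1-p}.
\end{equation}

We argue by induction. Fix $t$ with $\kappa\sigma\le\delta\sqrt s\,\eps_t$, and suppose that steps $0,\ldots,t$ are sparse. The next three claims establish the error bound at time $t$ and show that step $t+1$ is sparse.

\begin{claim}\label{cl:amplify}
For every $k\le t$ we have $\displaystyle\bar b_k^2\le\Psi_k+16\sum_{l=\max(0,k-L)}^{k-1}\nu_l^2$.
\end{claim}
\begin{proof}
Write $\bar b_k^2=\sum_{i\in S}(\gamma_i^ka_{i,k})^2$. An index with $a_{i,k}<16$ contributes at most $\psi(a_{i,k})$. Suppose now that $a_{i,k}\ge16$. Since $a_{i,0}\le1$, this forces $k>L$. Moreover, $a_{i,l}\ge8$ throughout the window $k-L\le l\le k-1$.

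Call $i$ \emph{disturbed} if $|\eta_i^l|>|x_i^*|/2$ for some $l$ in this window. By Proposition~\ref{prop:decouple}(b) and the bound $\eps_l\le2\eps_k$, the disturbed indices contribute in total at most
\[
\sum_{l=k-L}^{k-1}\frac{4\kappa^2\|\eta_S^l\|^2}{\eps_k^2}\le16\sum_{l=k-L}^{k-1}\nu_l^2 .
\]
If $i$ is not disturbed, then Proposition~\ref{prop:decouple}(a) and \eqref{eq:gain} give, for every $l$ in the window,
\begin{equation}\label{eq:grow}
|x_i^{l+1}|\ge\tfrac14\min(1,\kappa w_i^l)\,|x_i^*| .
\end{equation}
Put $\omega_l:=\min(1/\kappa,w_i^l)\ge1$. Dividing \eqref{eq:grow} by $\eps_{l+1}\le\eps_l$ gives $|x_i^{l+1}|/\eps_{l+1}\ge2\omega_l$. Hence $\omega_{l+1}\ge\min\{1/\kappa,(2\omega_l)^q\}$ by \eqref{eq:weights}. Iterating $L-1\ge1$ times and using Assumption~\ref{ass:schedule}, we find
\[
\omega_{k-1}\ge\min\big\{1/\kappa,\,2^{q^{L-1}}\big\}=1/\kappa .
\]
Now \eqref{eq:grow} with $l=k-1$ gives $|x_i^k|\ge|x_i^*|/4$, and so $w_i^k\ge(a_{i,k}/(4\kappa))^q$. By \eqref{eq:gain} we have $\gamma_i^k\le(4/a_{i,k})^q$. The contribution of $i$ is therefore at most $16^qa_{i,k}^{-2(q-1)}\le\psi(a_{i,k})$.
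\end{proof}

\begin{claim}\label{cl:budget}
We have $\sum_{k\le t}\nu_k^2\le s/16$, $\ \bar b_t^2\le257s$, and $\nu_t^2\le\delta s/16$.
\end{claim}
\begin{proof}
By definition, $\nu_k^2\le72\delta^2\bar b_k^2+32(\kappa\sigma/\eps_k)^2$. Assumption~\ref{ass:schedule} gives $\sum_{k\le t}\eps_k^{-2}\le\frac43L\eps_t^{-2}$. Summing over $k$ and applying Claim~\ref{cl:amplify} and \eqref{eq:Psi}, we obtain
\[
\sum_{k\le t}\nu_k^2\le72\delta^2\Big(\frac{700Ls}{1-p}+16L\sum_{k\le t}\nu_k^2\Big)+43L\delta^2s .
\]
Since $\delta^2L=10^{-12}(1-p)$, the first bound follows. Claim~\ref{cl:amplify} then yields $\bar b_t^2\le256s+s$. Finally, $\nu_t^2\le(72\cdot257+32)\delta^2s\le\delta s/16$ because $\delta\le10^{-6}$.
\end{proof}

\begin{claim}\label{cl:false}
Step $t+1$ is sparse.
\end{claim}
\begin{proof}
By Proposition~\ref{prop:decouple}, for every $k\le t$ and every set $J$ of at most $s$ indices outside $S$,
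\begin{equation}\label{eq:false}
\|\lambda^k_J\|^2\le\nu_k^2\eps_k^2 .
\end{equation}
Let $F_k:=\{j\notin S:|\lambda_j^k|>\eps_k/4\}$. If $F_k$ contained $s$ indices, then \eqref{eq:false} would give $\nu_k^2>s/16$, contrary to Claim~\ref{cl:budget}. Thus \eqref{eq:false} applies to $F_k$ itself and gives $|F_k|\le16\nu_k^2$. The union $F:=\bigcup_{k\le t}F_k$ therefore has at most $s$ elements.

Fix $j\notin S\cup F$ and $k\le t$. If $w_j^k\le2$, then $|x_j^{k+1}|\le2|\lambda_j^k|\le\eps_k/2\le\eps_{k+1}$, and so $w_j^{k+1}\le2$. Since $w_j^0=1$, we conclude that $w_j^t\le2$.

Let $J$ consist of the $s$ indices outside $S$ with the largest values of $|\lambda_j^t|$, or of all indices outside $S$ if there are fewer than $s$. Set $T:=S\cup F\cup J$. For $j\notin T$, the bound \eqref{eq:false} gives $(\lambda_j^t)^2\le\nu_t^2\eps_t^2/s$. Hence, by \eqref{eq:weights} and Claim~\ref{cl:budget},
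\[
w_j^{t+1}-1\le\Big(\frac{x_j^{t+1}}{\eps_{t+1}}\Big)^2\le\frac{16\nu_t^2}{s}\le\delta. \qedhere
\]
\end{proof}

This closes the induction. Proposition~\ref{prop:decouple}(c) and Claim~\ref{cl:budget} give
\[
\|x^{t+1}-x^*\|\le\big(2.02\sqrt{257}+10\delta\big)\frac{\sqrt s\,\eps_t}{\kappa}\le\frac{33\sqrt s\,\eps_t}{\kappa},
\]
which proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:pos}}\label{app:cor}

In setting (a), the row space of $A$ is uniformly distributed and $\delta^{-2}=O_p(\log\log(16N/m))$. For $C_p$ large enough, Assumption~\ref{ass:iso} holds with the stated probability by \eqref{eq:haar}. In setting (b), it holds because $G=\kappa A^\top A$.

In setting (c), we have $\tau I\preceq H\preceq(1+\delta/2)\tau I$, and therefore
\[
\frac{\kappa}{1+\delta/2}\,A^\top A\preceq G\preceq\kappa A^\top A .
\]
Together with $\delta_{4s}(A)\le\delta/2$, this gives Assumption~\ref{ass:iso}. Splitting the columns into blocks of size $4s$ shows that $\frac12\le\|A\|^2_{\op}\le2\lceil N/(4s)\rceil$. Thus $1\le1/\kappa=O_p(\sqrt L\,N/s)$, and Assumption~\ref{ass:schedule} holds for $C_p$ large enough.

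In all three settings $y^\top H^{-1}y=(x^*)^\top Gx^*$, so that $\kappa\|x^*\|\le\eps_0\le3\kappa\|x^*\|$. The result follows from Theorem~\ref{thm:pos} with $e=0$. \qed

\subsection{Proof of Theorem~\ref{thm:neg}}\label{app:neg}

\subsubsection{The construction}

Let $n$ be a large integer and set
\[
\ell:=\Big\lceil\frac{30}{1-p}\Big\rceil,\qquad R:=2\ell+7,\qquad h:=n^{-C_0},\qquad\mu:=h^\ell,\qquad\theta:=\mu^2h^{20},
\]
\[
(\alpha_0,\alpha_1,\alpha_2):=(\mu h^2,\ \mu,\ \mu h^6).
\]
Note that $\mu^{q-1}\le h^{30}$. In this proof, $a\lesssim b$ means $a\le n^Cb$ for an exponent $C$ that depends only on $p$ and not on $C_0$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Only finitely many such exponents will occur. The integer $C_0=C_0(p)$ is chosen last, so that each fixed positive power of $h$ used below dominates all of these factors.

The coordinates consist of the true coordinate and of $R+4$ groups. We consider vectors that are constant on each group, and name their values as follows.
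\begin{center}
\begin{tabular}{lll}
\hline
Group & Number of coordinates & Common value\\
\hline
true coordinate & $1$ & $z$\\
trigger & $n$ & $\zeta$\\
decoy $j\in[R]$ & $n$ & $\xi_j$\\
reservoir $l\in\{0,1,2\}$ & $\alpha_l/\theta^2$ & $\theta\rho_l$\\
\hline
\end{tabular}
\end{center}
The reservoir sizes are positive integer powers of $n$, so $n\le N\le n^{C_p}$. Let $\mathcal F$ be the affine space of such vectors that satisfy
\begin{equation}\label{eq:constraints}
\rho_0=h^2(1-z)-\zeta,\qquad
\rho_1=h^5(1-z)+h\zeta-\sum_j\xi_j,\qquad
\rho_2=1-z-\sum_jj\,\xi_j .
\end{equation}
It contains $x^*=(1,0,\ldots,0)$. We next construct a restricted isometry with kernel $\mathcal N:=\mathcal F-x^*$.

Write $x=(z,\bar x)$ and let $\bar{\mathcal N}:=\{\bar x:x\in\mathcal N\}$. Let $g\in\R^{N-1}$ equal $j/n$ on decoy $j$, equal $\theta/\alpha_2$ on reservoir $2$, and vanish elsewhere. The last equation in \eqref{eq:constraints} shows that $z+\langle g,\bar x\rangle=0$ on $\mathcal N$. Let the rows of $Q$ be an orthonormal basis of $\bar{\mathcal N}^\perp$, and define
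\[
Ax:=\big(z+\langle g,\bar x\rangle,\ Q\bar x\big).
\]
Then $A$ has full row rank and kernel $\mathcal N$, so $\mathcal F=\{x:Ax=y\}$.

Let $x$ be $k$-sparse. Since $\|g\|_\infty\le R/n$, we have $|\langle g,\bar x\rangle|\le R\sqrt k\,\|\bar x\|/n$. Vectors in $\bar{\mathcal N}$ are constant on groups of size at least $n$, so $0\le\|\bar x\|^2-\|Q\bar x\|^2\le k\|\bar x\|^2/n$. Consequently, for $k\le\sqrt n$ and $n$ large,
\[
\delta_k(A)\le\frac{R\sqrt k}{n}+\frac{R^2k}{n^2}+\frac kn\le\frac2{\sqrt n}.
\]
This proves (a) for a small $c=c(p)$. To prove (b), it suffices to show that $0\le z^t\le h^{1/2}$ for all $t$.

\subsubsection{One step of the iteration}

Fix a step with smoothing parameter $\eps$. Denote the current weights of the true coordinate, the trigger, decoy $j$ and reservoir $l$ by $w_z$, $w_\zeta$, $w_j$ and $w_{\rho,l}$. The next iterate, marked by a superscript $+$, minimizes
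\begin{equation}\label{eq:reduced}
\frac{z^2}{w_z}+\frac{n\zeta^2}{w_\zeta}+\sum_j\frac{n\xi_j^2}{w_j}+\sum_l\frac{\alpha_l\rho_l^2}{w_{\rho,l}}
\end{equation}
subject to \eqref{eq:constraints}. Let $E$ be the minimum value. The minimizer is orthogonal to $x^*-x^+$ in the weighted inner product, which gives $E=z^+/w_z$. Each term of \eqref{eq:reduced} at the minimizer is at most $E$. Thus
\begin{equation}\label{eq:zE}
z^+=w_zE\ge0,\qquad\alpha_l(\rho_l^+)^2\le w_{\rho,l}\,E .
\end{equation}
We bound $E$ using two feasible points with $z=0$. The first has $\zeta=0$ and all $\xi_j=0$. The second has all $\rho_l=0$, $\zeta=h^2$, and two nonzero decoys $j\ne j'$, whose values are then at most $2$ in magnitude. They give
\begin{equation}\label{eq:E}
E\le3\mu h^6\qquad\text{and}\qquad E\lesssim\frac{h^4}{w_\zeta}+\frac1{\min(w_j,w_{j'})}.
\end{equation}

Write $\xi:=\max_j|\xi_j|$ and $w:=\max_jw_j$. We say that an iterate is \emph{$k$-regular} if at least $k$ decoys satisfy $|\xi_j|\gtrsim\xi$, and
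\[
\mu h^5\lesssim\xi\lesssim1,\qquad\zeta\gtrsim\min(\xi,h^2),\qquad0\le z\lesssim h\xi,\qquad\max_l|\rho_l|\lesssim1 .
\]
In particular, a regular iterate has $0\le z\le h^{1/2}$. The following proposition is proved in Appendix~\ref{app:step}. The hidden exponents in its conclusion depend only on $p$ and on those in its hypotheses.

\begin{proposition}[One-step estimates]\label{prop:step}
Suppose that $k\ge2$ decoys satisfy $w_j\gtrsim w$, and that $w_\zeta\gtrsim w$, $\ w_z\lesssim1+hw$ and $\max_lw_{\rho,l}\lesssim1$. Then the next iterate is $(k-1)$-regular, and
\begin{align}
\zeta^+&\asymp\min(h^2,\ \mu h^4w_\zeta),\label{eq:zeta}\\
\xi^+&\asymp\min(1,\mu w)\,(h^5+h\zeta^+)+\min(1,\mu h^6w).\label{eq:xi}
\end{align}
\end{proposition}

\subsubsection{Main argument}

Fix any nonincreasing schedule. Let $t_0$ be the first $t\ge1$ with $\xi^t\ge\eps_t$, or $t_0=\infty$ if there is none. We follow the iteration before $t_0$, during a bounded number of steps after $t_0$, and from then on.

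\begin{claim}\label{cl:before}
For every finite $t$ with $1\le t\le t_0$, the iterate $x^t$ is $(R-1)$-regular and satisfies
\[
\mu h^4\lesssim\zeta^t\lesssim h^2,\qquad\xi^t\asymp\mu(h^5+h\zeta^t).
\]
If $t_0<\infty$, then $\eps_{t_0}\lesssim\mu h^4$. Moreover, either $\eps_{t_0}\lesssim\mu h^5$ or $\zeta^{t_0}\ge h^4$.
\end{claim}
\begin{proof}
We show by induction that at each step $t<t_0$, all weights other than $w_\zeta$ lie in $[1,2]$. This is true at $t=0$. If it is true at step $t$, then Proposition~\ref{prop:step} applies with $k=R$ and with hidden exponents that do not depend on $t$. It gives the stated estimates for $x^{t+1}$. These imply $z^{t+1}\le\xi^{t+1}$ and $\theta|\rho_l^{t+1}|\le\xi^{t+1}$. If $t+1<t_0$, then $\xi^{t+1}<\eps_{t+1}$, and the induction continues.

Now let $t_0<\infty$. If $\zeta^{t_0}<h^4$, then $\eps_{t_0}\le\xi^{t_0}\lesssim\mu h^5$. Otherwise $\zeta^{t_0}\ge h^4\ge\xi^{t_0}\ge\eps_{t_0}$, so there is a first $t_1\in[1,t_0]$ with $\zeta^{t_1}\ge\eps_{t_1}$. At step $t_1-1$ we have $w_\zeta\le2$. Hence \eqref{eq:zeta} gives $\eps_{t_0}\le\eps_{t_1}\le\zeta^{t_1}\lesssim\mu h^4$.
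\end{proof}

If $t_0=\infty$, all iterates are regular and we are done. Assume that $t_0<\infty$, and note that $\eps_t\le\mu$ for all $t\ge t_0$.

\begin{claim}\label{cl:avalanche}
There is a time $t\in[t_0,t_0+2\ell+4]$ such that $x^{t_0},\ldots,x^t$ are $2$-regular and
\begin{equation}\label{eq:finish}
\max(\eps_t,\theta)^q\le\mu h^{13}(\xi^t)^q .
\end{equation}
\end{claim}
\begin{proof}
Suppose that $x^t$ is $k$-regular for some $k\ge2$ and $t\ge t_0$, and that \eqref{eq:finish} fails. Then $(\xi^t)^q<\mu^{q-1}h^{-13}\le h^{17}$, so $\xi^t\le h^8$. Regularity now gives $\zeta^t\gtrsim\xi^t$. It also gives $\theta/\xi^t\lesssim\mu h^{15}$, so the failure of \eqref{eq:finish} forces $\eps_t>\theta$. By \eqref{eq:weights}, all hypotheses of Proposition~\ref{prop:step} hold at step $t$. Therefore $x^{t+1}$ is $(k-1)$-regular.

Since $R-1-(2\ell+4)=2$, this argument can be repeated for $2\ell+4$ steps, as long as \eqref{eq:finish} fails. The number of repetitions depends only on $p$, and so do the resulting hidden exponents. Suppose that \eqref{eq:finish} fails at every time in $[t_0,t_0+2\ell+4]$. Then $\xi^t\le h^8$ on this interval. We derive a contradiction.

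First, the trigger saturates. If $\eps_{t_0}\lesssim\mu h^5$, then \eqref{eq:zeta} and $w_\zeta\ge\zeta/\eps$ give $\zeta^+\gtrsim\min(h^2,\zeta/h)$. If instead $\zeta\ge h^4$, then $w_\zeta\ge(h^4/\mu)^q\ge1/(\mu h^2)$. In that case $\zeta^+\asymp h^2$, and so again $\zeta^+\ge h^4$. Recall that $\zeta^{t_0}\gtrsim h^{\ell+4}$. In both cases of Claim~\ref{cl:before}, we thus have $\zeta^t\gtrsim h^2$ at all times $t\ge t_0+\ell+2$ in the interval.

From that time on, \eqref{eq:xi} and the bound $w\ge\xi/\eps\gtrsim\xi/(\mu h^4)$ give
\[
\xi^+\gtrsim h^3\min(1,\mu w)\gtrsim\min(h^3,\xi/h).
\]
Starting from $\xi\gtrsim h^{\ell+5}$, another $\ell+2$ steps lead to $\xi\gtrsim h^3$. This contradicts $\xi\le h^8$.
\end{proof}

\begin{claim}\label{cl:trap}
Let $t$ be the time given by Claim~\ref{cl:avalanche}. Every iterate after $x^t$ satisfies
\begin{equation}\label{eq:trap}
0\le z\le h^{1/2}\qquad\text{and}\qquad\max_l|\rho_l|\le h^3 .
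\end{equation}
\end{claim}
\begin{proof}
At time $t$, two decoys satisfy $|\xi_j|\gtrsim\xi$, and regularity gives $\zeta\gtrsim h^2\xi$. Since $q\le2$, the second bound in \eqref{eq:E} yields $E\lesssim(\eps/\xi)^q$. By \eqref{eq:zE} and \eqref{eq:finish},
\[
z^+\lesssim\Big(\frac{\max(z,\eps)}{\xi}\Big)^q\lesssim h,\qquad
\alpha_l(\rho_l^+)^2\lesssim\Big(\frac{\max(\eps,\theta)}{\xi}\Big)^q\le\mu h^{13}.
\]
As $\alpha_l\ge\mu h^6$, the iterate $x^{t+1}$ satisfies \eqref{eq:trap}.

Suppose next that an iterate satisfies \eqref{eq:trap} and that $\eps\le\mu$. The constraints \eqref{eq:constraints} give $h^2/2\le\zeta\le2h^2$. For every $j_0\in[R]$, they also give
\[
\sum_j(j-j_0)\xi_j=1-z-\rho_2-j_0\big(h^5(1-z)+h\zeta-\rho_1\big)\ge\tfrac12 .
\]
So for every $j_0$ there is a decoy $j\ne j_0$ with $|\xi_j|\ge1/(2R^2)$, and hence there are at least two such decoys. Now \eqref{eq:E} yields $E\lesssim\eps^q$, and \eqref{eq:zE} gives
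\[
z^+\lesssim\max(z,\eps)^q\le h^{q/2},\qquad
\alpha_l(\rho_l^+)^2\lesssim\max(\eps,\theta)^q\le\mu h^{30}.
\]
The hidden exponents here are the same at every step. Since $q>1$, the next iterate again satisfies \eqref{eq:trap}.
\end{proof}

Claims~\ref{cl:before}--\ref{cl:trap} show that $0\le z^t\le h^{1/2}$ for all $t$, which proves the theorem. \qed

\section{Proofs of propositions for main results}

\subsection{Proof of Proposition~\ref{prop:decouple}}\label{app:decouple}

We omit the index $t$, and let $T$ be the set from the definition of a sparse step. Put
\[
u:=(w-\mathbf 1)\odot\lambda,\qquad v:=(x^*-u)_T,\qquad\tilde e:=H^{-1/2}e .
\]
The vector $\beta=(AWA^\top+\tau I)^{-1}y$ satisfies $\lambda=A^\top\beta$ and $H\beta=y-Au$. Setting $r:=H^{1/2}\beta$, we obtain
\[
\lambda=B^\top r,\qquad r=Bv-Bu_{T^c}+\tilde e .
\]
Since $\|B\|_{\op}\le1$ and $1\le w_j\le1+\delta$ outside $T$, we have $\|u_{T^c}\|\le\delta\|\lambda\|\le\delta\|r\|$. Assumption~\ref{ass:iso} therefore gives $(1-\delta)\|r\|\le\sqrt{(1+\delta)\kappa}\,\|v\|+\sqrt\kappa\,\sigma$, and hence
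\begin{equation}\label{eq:r}
\|r\|\le1.001\sqrt\kappa\,(\|v\|+\sigma).
\end{equation}

Define $\eta:=\lambda/\kappa-v$. For $i\in T$, solving the two equations $\lambda_i=\kappa(v_i+\eta_i)$ and $v_i=x_i^*-(w_i-1)\lambda_i$ gives
\[
\lambda_i=\kappa\gamma_i(x_i^*+\eta_i),\qquad v_i=\gamma_ix_i^*-(1-\gamma_i)\eta_i .
\]
For $j\notin T$ we have $\lambda_j=\kappa\eta_j$. This proves (a), and it shows that $\|v\|\le b+\|\eta_T\|$.

For (b), let $U:=T\cup J$, so that $|U|\le4s$. We have
\[
\eta=(G/\kappa-I)v+\kappa^{-1}B^\top(\tilde e-Bu_{T^c}).
\]
By Assumption~\ref{ass:iso}, the $U\times U$ block of $G/\kappa-I$ has norm at most $\delta$. The submatrix of $B$ with columns in $U$ has norm at most $\sqrt{(1+\delta)\kappa}$. Using \eqref{eq:r}, we find
\[
\|\eta_U\|\le\delta\|v\|+\sqrt{\frac{1+\delta}{\kappa}}\,\big(\sqrt\kappa\,\sigma+\delta\|r\|\big)
\le3\delta\|v\|+2\sigma\le3\delta b+3\delta\|\eta_U\|+2\sigma .
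\]
Rearranging gives $\|\eta_U\|\le6\delta b+4\sigma$. This proves (b), and it also gives $\|v\|\le(1+6\delta)b+4\sigma$.

Finally, $w\odot\lambda-x^*=\lambda+u_{T^c}-v$ has norm at most $(1+\delta)\|r\|+\|v\|$. By \eqref{eq:r} and $\kappa\le1$, this is at most $2.002\|v\|+1.002\sigma\le2.02b+10\sigma$, which proves (c). \qed

\subsection{Proof of Proposition~\ref{prop:step}}\label{app:step}

\paragraph{The true coordinate.}
The hypotheses and \eqref{eq:E} give $E\lesssim\min(\mu h^6,1/w)$. By \eqref{eq:zE},
\begin{equation}\label{eq:zplus}
0\le z^+\lesssim(1+hw)\min(\mu h^6,1/w)\le\mu h^6+h\min(1,\mu h^6w).
\end{equation}
In particular, $\frac12\le1-z^+\le1$.

\paragraph{Optimality conditions.}
Set $\tilde\alpha_l:=\alpha_l/w_{\rho,l}\asymp\alpha_l$ and $\beta_l:=\tilde\alpha_l\rho_l^+$. Substituting \eqref{eq:constraints} into \eqref{eq:reduced} and differentiating in $\zeta$ and $\xi_j$, we obtain
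\begin{equation}\label{eq:kkt}
\frac{n\zeta^+}{w_\zeta}=\beta_0-h\beta_1,\qquad\frac{n\xi_j^+}{w_j}=\beta_1+j\beta_2 .
\end{equation}
With $\beta:=(\beta_1,\beta_2)^\top$, the last two constraints in \eqref{eq:constraints} become $\Omega\beta=d$, where
\[
\Omega:=\begin{pmatrix}1/\tilde\alpha_1&0\\0&1/\tilde\alpha_2\end{pmatrix}+\frac1n\sum_jw_j\begin{pmatrix}1&j\\j&j^2\end{pmatrix},
\qquad
d:=\begin{pmatrix}h^5(1-z^+)+h\zeta^+\\1-z^+\end{pmatrix}.
\]
Two decoys satisfy $w_j\asymp w$, so both eigenvalues of the second summand are $\asymp w$. Put $g_1:=\min(\mu,1/w)$ and $g_2:=\min(\mu h^6,1/w)$. Then $\Omega\asymp\Diag(1/g_1,1/g_2)$ in the semidefinite order, and $|\Omega_{12}|\lesssim w$. Consequently,
\begin{equation}\label{eq:inverse}
0<(\Omega^{-1})_{11}\lesssim g_1,\qquad0<(\Omega^{-1})_{22}\lesssim g_2,\qquad
|(\Omega^{-1})_{12}|=\frac{|\Omega_{12}|}{\det\Omega}\lesssim wg_1g_2\le g_2 .
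\end{equation}
These bounds give $\|\beta\|\lesssim g_1|d_1|+g_2|d_2|$. Conversely, row $l$ of $\Omega$ has norm $\lesssim1/g_l$, so $g_l|d_l|\lesssim\|\beta\|$. Hence
\begin{equation}\label{eq:beta}
\|\beta\|\asymp g_1|d_1|+g_2|d_2| .
\end{equation}

\paragraph{The trigger.}
Insert $\beta_0=\tilde\alpha_0\big(h^2(1-z^+)-\zeta^+\big)$ and $\beta_1=(\Omega^{-1}d)_1$ into the first equation of \eqref{eq:kkt}. This gives
\[
\zeta^+\Big(\frac n{w_\zeta}+\tilde\alpha_0+h^2(\Omega^{-1})_{11}\Big)
=(1-z^+)\Big(\tilde\alpha_0h^2-h^6(\Omega^{-1})_{11}-h(\Omega^{-1})_{12}\Big).
\]
By \eqref{eq:inverse}, the bracket on the left is $\asymp1/w_\zeta+\mu h^2$. In the bracket on the right, the first term is $\asymp\mu h^4$ and the other two are $\lesssim\mu h^6$ in magnitude. Thus $\zeta^+>0$ and \eqref{eq:zeta} holds. In particular, $d_1\asymp h^5+h\zeta^+$ and $d_2\asymp1$.

\paragraph{The decoys.}
By \eqref{eq:kkt}, every decoy satisfies $|\xi_j^+|\lesssim w\|\beta\|$. For any $j\ne j'$ we have
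\[
\|\beta\|\lesssim|\beta_1+j\beta_2|+|\beta_1+j'\beta_2| .
\]
So all but at most one of the $k$ decoys with $w_j\gtrsim w$ satisfy $|\xi_j^+|\gtrsim w\|\beta\|$. Therefore $\xi^+\asymp w\|\beta\|$, and at least $k-1$ decoys are comparable to $\xi^+$. Together with \eqref{eq:beta}, this proves \eqref{eq:xi}.

\paragraph{Regularity.}
Since $w\ge1$, the estimates \eqref{eq:zeta} and \eqref{eq:xi} give $\mu h^5\lesssim\xi^+\lesssim1$. The constraints \eqref{eq:constraints} then give $|\rho_l^+|\lesssim1$. Comparing \eqref{eq:zplus} with \eqref{eq:xi} shows that $z^+\lesssim h\xi^+$. Finally, \eqref{eq:xi} gives $\xi^+\lesssim\mu h^5w+h\zeta^+$, while \eqref{eq:zeta} and $w_\zeta\gtrsim w$ give $\zeta^+\gtrsim\min(h^2,\mu h^4w)$. Hence $\zeta^+\gtrsim\min(\xi^+,h^2)$, and the next iterate is $(k-1)$-regular. \qed

\end{document}
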